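# Serving Every User or Every Domain: A Sharp Approximation Threshold for Least-Squares Cross-domain Recommendation with Low-Rank Adapters

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A cross-domain recommender can store one user embedding table for all domains and correct it in each domain with a low-rank adapter. Fitting such a model is nonconvex, and pooled training can neglect inactive users and small domains. For the squared loss on fully specified interaction matrices, we determine how much extra rank an efficient algorithm needs to avoid this. Suppose that some model with shared rank $m$ and adapter ranks $r_d$ meets a given error budget for each user or, alternatively, for each domain. We assume nothing else about the data. If $1/\alpha+1/\beta<1$, a polynomial-time algorithm meets every budget within a constant factor, using ranks $\lceil\alpha m\rceil$ and $\lceil\beta r_d\rceil$. With randomization and logarithmically many additional dimensions, the factor becomes $1+\delta$. If $1/\alpha+1/\beta>1$ and the number of domains is part of the input, both tasks are NP-hard. For the total error, which is the objective of Joint and Individual Variation Explained (JIVE), ranks $2m+1$ and $2r_d$ suffice to match the global optimum up to any additive tolerance.

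## CCS CONCEPTS

• **Information systems → Recommender systems**; • **Theory of computation → Approximation algorithms analysis**.

## KEYWORDS

Cross-domain recommendation, Low-rank adaptation, Hardness of approximation

## 1 INTRODUCTION

Multi-target cross-domain recommendation serves one population of users in several item domains. Sharing the user embeddings lets the domains support each other. It also makes users and domains compete for a limited number of dimensions, and those with the most interactions tend to win.

The UCLR framework [1] was designed against this imbalance. It pretrains a global embedding table on the pooled data, refines it by contrastive learning with one temperature per user, and specializes it to each domain by Low-Rank Adaptation (LoRA) [2]. Its theorem concerns stationarity of the contrastive stage, and does not bound the error of any user or domain.

Such a bound is difficult even for the squared loss. Suppose that a table of rank $m$ with adapters of ranks $r_d$ fits the data well. We can match its total error by fitting each domain separately with rank $m+r_d$, or by fitting all domains together with rank $m+\sum_d r_d$. The first option abandons sharing and the second abandons adaptation. Keeping both requires deciding which directions to share, and singular values do not reveal this, because a private direction can be much stronger than a shared one.

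We therefore ask: "*If some shared table with small adapters serves every user well, how much larger must a model be before we can find one efficiently?*" We answer this question for the squared loss. Let $\alpha$ and $\beta$ be the factors by which the shared rank and the adapter ranks may grow. The boundary between tractable and intractable is

$$\frac1\alpha+\frac1\beta=1 .$$

Our contributions are the following.

- When $1/\alpha+1/\beta<1$, we give polynomial-time algorithms that meet any feasible system of user budgets, or of domain budgets, within a constant factor. Randomization and additive logarithmic terms in the ranks reduce the factor to $1+\delta$ (Theorem 1). No incoherence, eigengap, noise model or balance condition is needed.
- When $1/\alpha+1/\beta>1$, we prove NP-hardness for every constant error factor, even with the logarithmic terms (Theorem 2). The hard instances have a growing number of domains.
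- For the total error, we match the global optimum up to an additive tolerance with ranks $\lceil\alpha m\rceil+1$ and $\lceil\beta r_d\rceil$, whenever $1/\alpha+1/\beta\le1$ (Theorem 3).

## 2 RELATED WORK

We review work on shared and private structure, and then the approximation techniques that we build on.

### 2.1 Shared and Domain-Specific Embeddings

The decomposition of several matrices into a joint low-rank part and individual low-rank parts is the JIVE model of Lock et al. [3], who fit it by alternating least squares. Feng et al. [4] introduced a spectral method, and Shi and Al Kontar [5] studied the related personalized PCA. Yang and Ma [6] analyze the spectral method and prove that it is minimax optimal at high signal-to-noise ratio. The recovery guarantees in [5, 6] require misaligned private subspaces and a sufficiently strong signal. Block et al. [7] show that pooled training is suboptimal for LoRA in a linear model with random adapters, and Abdali and Cameron [8] use JIVE to design adapters. We know of no earlier polynomial-time algorithm that keeps both ranks and the error within constant factors on arbitrary data, even for the total error.

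### 2.2 Low-Rank Approximation with Individual Guarantees

Without adapters, our problems reduce to versions of fair PCA [9]. Tantipongpipat et al. [10] round a semidefinite relaxation using $O(\sqrt G)$ extra dimensions for $G$ groups. Song et al. [11] give a bicriteria algorithm and show that constant-factor approximation at the exact rank is NP-hard. With adapters, the error of a domain is a concave function of the shared projector, so these relaxations are no longer convex. Related trade-offs arise for subspace approximation with outliers [12, 13].

Several of our ingredients are known. Enlarging a representation when a task fails comes from lifelong learning [14], and Cao et al. [15] combine it with compression by spectral rounding. Fractional projectors are standard in online PCA [16], as are log-determinant potentials in matrix learning [17]. Our reweighting resembles Tyler's estimator [18], and its data-dependent threshold was suggested by individualized temperatures [1, 19]. The main new ingredient is the potential (4), which controls a rank budget and an error budget together.

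Our hardness proof starts from a theorem of Guruswami and Lee [20]. It uses scaled Vandermonde matrices in the spirit of rank extractors [21], together with the maximal-volume principle [22].

## 3 METHODOLOGY

We first state the problem and outline the method. We then describe its three components and give the main guarantee.

### 3.1 Problem Formulation

There are $n$ users and $D$ domains. Domain $d$ has $N_d\ge1$ items and an arbitrary matrix $R_d\in\mathbb R^{n\times N_d}$. Let $N=\sum_dN_d$ and $R=[R_1,\dots,R_D]$, and let $x_i\in\mathbb R^N$ be row $i$ of $R$. As in PureSVD [23], all entries count as data, including zeros.

A *model* with shared rank $m\le n$ and adapter ranks $r_d\le N_d$ is a matrix $Z=[Z_1,\dots,Z_D]$ with

$$Z_d=WV_d^\top+L_d,\qquad W\in\mathbb R^{n\times m},\quad \operatorname{rank}L_d\le r_d. \tag{1}$$

These are exactly the score matrices $(W_0+B_dA_d)I_d^\top$ of LoRA models with $\operatorname{rank}W_0\le m$, $\operatorname{rank}B_dA_d\le r_d$ and free item tables $I_d$. One inclusion follows by expanding the product. For the other, pad $W$ with $\max_d r_d$ zero columns and let the adapters fill them.

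Let $z_i$ be row $i$ of $Z$. We are given positive budgets of one of two kinds.

- **User budgets:** $\|x_i-z_i\|^2\le\varepsilon_i$ for every $i$. Put $G=n$ and $\kappa=\max\{2,\max_i\|x_i\|^2/\varepsilon_i\}$.
- **Domain budgets:** $\|R_d-Z_d\|_F^2\le\varepsilon_d$ for every $d$. Put $G=D$ and $\kappa=\max\{2,\max_d\|R_d\|_F^2/\varepsilon_d\}$.

The budgets are *feasible* if some model (1) meets all of them. For example, $\varepsilon_i=c\|x_i\|^2$ demands the same relative error for a user with two interactions as for a user with two thousand.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $P_S$ for the orthogonal projector onto $S$, and $P_S^\perp=I-P_S$. For $\theta>1$, let $\theta^*=\theta/(\theta-1)$. Finally,

$$\operatorname{tail}_q(X)=\min_{\operatorname{rank}L\le q}\|X-L\|_F^2=\sum_{j>q}\sigma_j(X)^2 .$$

Running times count exact arithmetic operations. Eigendecomposition, Gaussian sampling and solving a monotone scalar equation are treated as polynomial-time primitives.

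### 3.2 Overview of the Framework

The threshold is easiest to see for noiseless data. Start with the shared subspace $S=\{0\}$. Whenever a domain has $\operatorname{rank}(P_S^\perp R_d)>\beta r_d$, add its column space to $S$. At most a $1/\beta$ fraction of the new dimensions can be private to that domain. The others reduce the dimension of the true shared subspace modulo $S$. The process therefore stops with $\dim S\le\beta^*m$.

With noise, a direction added for one domain can be too inaccurate for the next, so old directions must also be discarded. We replace the subspace by a matrix $\Sigma\succeq I$, whose inverse acts as a fractional version of $P_S^\perp$.

Formally, the learner works in a Euclidean space $\mathcal H=\bigoplus_b\mathcal H_b$, where block $b$ has an integer capacity $k_b\ge0$. It has parameters $\theta>1$ and $\delta\in(0,1]$. Its state is a block-diagonal matrix $\Sigma=\bigoplus_b\Sigma_b$, initially $I$.

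A *request* $(X,\rho,\varepsilon)$ consists of a matrix with columns in $\mathcal H$, an integer $\rho\ge0$, and a number $\varepsilon>0$. A subspace $T$ *satisfies* the request if $\operatorname{tail}_\rho(P_T^\perp X)\le\varepsilon$. The request is a *mistake* for the learner if

$$\operatorname{tail}_q(\Sigma^{-1/2}X)>(1+\delta)\varepsilon,\qquad q=\lceil\theta\rho\rceil .$$

After each mistake, the learner grows $\Sigma$ and then shrinks it.

### 3.3 Growing with Individualized Thresholds

On a mistake, set $\tau=\sigma_{q+1}(\Sigma^{-1/2}X)^2>0$. Let $Y$ be obtained from $X^\top\Sigma^{-1}X$ by replacing each eigenvalue $\lambda$ with $1/\max\{\lambda,\tau\}$. The growing step is

$$\Sigma\leftarrow\Sigma+\eta\,\operatorname{bd}(XYX^\top),\qquad \eta=\frac{\delta}{2(q+1)}, \tag{2}$$

where $\operatorname{bd}$ sets the off-diagonal blocks to zero. The threshold $\tau$ gives the $q$ strongest residual directions equal influence, whatever their magnitudes.

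### 3.4 Shrinking to Capacity

For $x>0$, define

$$\varphi(x)=\max\{1,x/\theta\},\qquad f(x)=\int_1^x\frac{dy}{\varphi(y)} .$$

The *load* of a block with eigenvalues $\lambda_j$ is

$$s(\Sigma_b)=\sum_j\min\Big\{1-\frac1{\lambda_j},\,1-\frac1\theta\Big\}=\operatorname{tr}\big(I-\varphi(\Sigma_b)\Sigma_b^{-1}\big).$$

In each block, the shrinking step keeps the eigenvectors and replaces $\lambda_j$ by $f^{-1}(\max\{f(\lambda_j)-t,0\})$. It uses the smallest $t\ge0$ for which the load is at most $k_b$. Such a $t$ exists because the load is continuous in $t$ and eventually zero.

### 3.5 Rounding to Subspaces

Let $0\preceq A\preceq I$ have eigenvalues $a_j$, and let $\omega>1$. The procedure $\operatorname{Round}(A,\omega)$ returns a subspace $S$ and has two versions.

The *deterministic* version returns the span of the eigenvectors with $1-a_j>1/\omega$.

The *randomized* version uses $\ell=\lceil\log(2/\delta)/\log\omega\rceil$ and $\nu=\lceil\log(2G)/\log(1+\delta)\rceil$. For $0\le h<\ell$, let $E_h$ be spanned by the eigenvectors with $\omega^{-h-1}<1-a_j\le\omega^{-h}$, and put $n_h=\dim E_h$. Let $E_\infty$ be spanned by the remaining eigenvectors. Draw a uniformly random subspace $O_h\subseteq E_h$ of dimension

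$$c_h=\max\{0,\lfloor(1-\omega^{-h})n_h\rfloor-2\nu\},$$

and return the orthogonal complement of $E_\infty\oplus\bigoplus_hO_h$.

### 3.6 Algorithm Procedure

For domain budgets, the learner looks for the shared user subspace, and each domain supplies one request.

**Algorithm 1** Domain budgets

1. **Initialize** one block $\mathbb R^n$ with capacity $m$, and set $\theta=\beta$.
2. **While** some request $(R_d,r_d,\varepsilon_d)$ is a mistake, grow and shrink.
3. **Compute** the projector $Q_d$ onto the top $\lceil\beta r_d\rceil$ right singular vectors of $\Sigma^{-1/2}R_d$ (all of them if there are fewer).
4. **Round** to $S=\operatorname{Round}(\Sigma^{-1},\beta^*)$.
5. **Return** $Z_d=P_SR_d+P_S^\perp R_dQ_d$.

For user budgets, the two ranks exchange roles. The learner looks for the item subspaces of the adapters, and each weighting of the users supplies one request. For a probability vector $p$, let $X_p$ have columns $\sqrt{p_i/\varepsilon_i}\,x_i$. Let $\mathcal B_q=\{B:0\preceq B\preceq I,\ \operatorname{tr}(I-B)\le q\}$. We find the hardest weighting from the bilinear game

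$$\max_p\ \min_{B\in\mathcal B_q}\ \sum_i\frac{p_i}{\varepsilon_i}\,x_i^\top\Sigma^{-1/2}B\,\Sigma^{-1/2}x_i . \tag{3}$$

**Algorithm 2** User budgets

1. **Initialize** blocks $\mathbb R^{N_d}$ with capacities $r_d$. Set $\theta=\beta^*$, $q=\lceil\theta m\rceil$ and $\omega=1+(\alpha-\theta)/(\theta+1)$.
2. **Solve** (3) to obtain a pair $(p,B)$ with duality gap at most $\delta$.
3. **If** $(X_p,m,1)$ is a mistake, grow, shrink and go to Step 2.
4. **Round** independently to $S=\operatorname{Round}(B,\omega)$ and $S_d=\operatorname{Round}(\Sigma_d^{-1},\beta)$. Put $S'=\bigoplus_dS_d$.
5. **Return** $z_i=x_i-P_{S'}^\perp g_i$, where $g_i=\Sigma^{1/2}P_S^\perp\Sigma^{-1/2}x_i$.

**THEOREM 1.** *Fix $\alpha,\beta>1$ with $1/\alpha+1/\beta<1$, and let $\delta\in(0,1]$. Suppose that the given user budgets, or the given domain budgets, are feasible for ranks $m$ and $(r_d)$. Run the corresponding algorithm with accuracy $\delta/10$. It takes time polynomial in $n$, $N$, $1/\delta$ and $\log\kappa$, and the following hold.*

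*(i) With deterministic rounding, the output has shared rank at most $\lceil\alpha m\rceil$ and adapter ranks at most $\lceil\beta r_d\rceil$. Every error is at most $C_{\alpha,\beta}$ times its budget.*

*(ii) With randomized rounding, the output has shared rank at most $\alpha m+\Delta$ and adapter ranks at most $\beta r_d+\Delta$, where*

$$\Delta=O_{\alpha,\beta}\big(\delta^{-1}\log(2/\delta)\log(2G)\big).$$

*With probability at least $1/2$, all errors are simultaneously at most $1+\delta$ times their budgets.*

*Remark 1.* Success in (ii) can be checked, so the rounding can be repeated until it succeeds. For domain budgets, the adapter ranks remain $\lceil\beta r_d\rceil$, and the bound on the number of updates does not involve $n$, $N$ or $D$. For the user budgets $c\|x_i\|^2$, we have $\kappa=\max\{2,1/c\}$, so imbalance affects neither the guarantee nor the time bound.

## 4 OPTIMALITY AND COMPARISONS

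Theorem 1 raises three research questions (RQs).

- **RQ1**: Can an efficient algorithm use smaller rank factors?
- **RQ2**: What is achievable for the total error, without given budgets?
- **RQ3**: Would pooled pretraining followed by LoRA do as well?

### 4.1 The Threshold Is Sharp (RQ1)

**THEOREM 2.** *Fix $\alpha,\beta\ge1$ with $1/\alpha+1/\beta>1$, and fix $C\ge0$. Given rational matrices $R_1,\dots,R_D$, integers $m,r$ and a rational $\zeta>0$, it is NP-hard to distinguish the following cases.*

- *Yes: $R$ is itself a model with shared rank $m$ and all adapter ranks $r$.*
- *No: every model $Z$ with shared rank at most $\alpha m+C\log(2nD)$ and adapter ranks at most $\beta r+C\log(2nD)$ has $\|R-Z\|_F\ge\zeta$.*

*Remark 2.* Fix any error factor $\gamma\ge1$ and set every budget to $\zeta^2/(2\gamma(n+D))$. Then $\log\kappa$ is polynomial in the input length. In the Yes case the budgets are feasible, and a model that meets them within the factor $\gamma$ has $\|R-Z\|_F<\zeta$. Thus no polynomial-time algorithm achieves either guarantee of Theorem 1 when $1/\alpha+1/\beta>1$, unless $\mathrm P=\mathrm{NP}$ (or $\mathrm{RP}=\mathrm{NP}$ for randomized algorithms). This holds for both kinds of budget. The hard instances have many domains and entries of widely varying magnitude.

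### 4.2 Matching the Global Optimum (RQ2)

Let $\mathrm{OPT}$ be the minimum of $\|R-Z\|_F^2$ over the models (1). This is the JIVE objective [3].

**THEOREM 3.** *Fix $\alpha,\beta>1$ with $1/\alpha+1/\beta\le1$. For any $R$ and $\varepsilon_0>0$, a deterministic algorithm finds a model with shared rank at most $\lceil\alpha m\rceil+1$, adapter ranks at most $\lceil\beta r_d\rceil$, and*

$$\|R-Z\|_F^2\le\max\{\mathrm{OPT},\varepsilon_0\}.$$

*Its running time is polynomial in $n$, $N$ and $\log(2+\|R\|_F^2/\varepsilon_0)$.*

By Theorem 2, this range of $(\alpha,\beta)$ cannot be enlarged unless $\mathrm P=\mathrm{NP}$.

### 4.3 Pooled Pretraining (RQ3)

Pooling is known to bias the estimate of shared structure [6, 7]. The following binary example shows that it achieves no constant factors in our setting.

Take $m$ light users and $D$ heavy users. Each light user has one interaction in every domain. Heavy user $d$ has $D+1$ interactions, all in domain $d$. No two users share an item. Placing the light users in the shared table gives an exact model with shared rank $m$ and adapter ranks $1$.

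However, $RR^\top$ is diagonal, with entry $D$ for light users and $D+1$ for heavy users. Least-squares pretraining of any rank up to $D$ therefore gives every light user the zero embedding. If this table is frozen, the scores of the light users come only from $L_d$. An adapter of rank $\rho$ then leaves error at least $m-\rho$ in every domain. Taking $D=m^2$ and $m\to\infty$ defeats any fixed $\alpha$, $\beta$ and error factor.

## 5 CONCLUSION

For the squared loss, the curve $1/\alpha+1/\beta=1$ separates the rank factors at which a shared table with low-rank adapters can be fitted efficiently from those at which fitting is NP-hard. The curve is the same for the total error, for user budgets and for domain budgets. Protecting each user therefore does not move the threshold.

These results concern the fit to the given matrices. They do not cover the BPR loss, missing entries or held-out accuracy. We also leave open whether user and domain budgets can be met together, and what the best factors are for a fixed number of domains.

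## REFERENCES

[1] Not All Embeddings are Created Equal: Towards Robust Cross-domain Recommendation via Contrastive Learning. *WWW*, 2024.

[2] E. Hu et al. LoRA: Low-rank adaptation of large language models. *ICLR*, 2022.

[3] E. Lock, K. Hoadley, J. Marron, A. Nobel. Joint and individual variation explained (JIVE) for integrated analysis of multiple data types. *Ann. Appl. Stat.*, 2013.

[4] Q. Feng, M. Jiang, J. Hannig, J. Marron. Angle-based joint and individual variation explained. *J. Multivariate Anal.*, 2018.

[5] N. Shi, R. Al Kontar. Personalized PCA: Decoupling shared and unique features. *JMLR*, 2024.

[6] Y. Yang, C. Ma. Estimating shared subspace with AJIVE: the power and limitation of multiple data matrices. arXiv:2501.09336.

[7] J. Block, S. Srinivasan, L. Collins, A. Mokhtari, S. Shakkottai. Provable meta-learning with low-rank adaptations. arXiv:2410.22264.

[8] S. Abdali, P. Cameron. JIVEAdapter: A multi-task additive low-rank adapter via Joint and Individual Variation Explained (JIVE). arXiv:2610.07036.

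[9] S. Samadi, U. Tantipongpipat, J. Morgenstern, M. Singh, S. Vempala. The price of fair PCA: One extra dimension. *NeurIPS*, 2018.

[10] U. Tantipongpipat, S. Samadi, M. Singh, J. Morgenstern, S. Vempala. Multi-criteria dimensionality reduction with applications to fairness. *NeurIPS*, 2019.

[11] Z. Song, A. Vakilian, D. Woodruff, S. Zhou. On socially fair low-rank approximation and column subset selection. arXiv:2412.06063.

[12] M. Hardt, A. Moitra. Algorithms and hardness for robust subspace recovery. *COLT*, 2013.

[13] A. Bhaskara, S. Kumar. Low rank approximation in the presence of outliers. *APPROX*, 2018.

[14] M.-F. Balcan, A. Blum, S. Vempala. Efficient representations for lifelong learning and autoencoding. *COLT*, 2015.

[15] X. Cao, W. Liu, S. Vempala. Provable lifelong learning of representations. *AISTATS*, 2022.

[16] M. Warmuth, D. Kuzmin. Randomized online PCA algorithms with regret bounds that are logarithmic in the dimension. *JMLR*, 2008.

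[17] B. Kulis, M. Sustik, I. Dhillon. Low-rank kernel learning with Bregman matrix divergences. *JMLR*, 2009.

[18] D. Tyler. A distribution-free M-estimator of multivariate scatter. *Ann. Statist.*, 1987.

[19] Z.-H. Qiu, Q. Hu, Z. Yuan, D. Zhou, L. Zhang, T. Yang. Not all semantics are created equal: Contrastive self-supervised learning with automatic temperature individualization. *ICML*, 2023.

[20] V. Guruswami, E. Lee. Strong inapproximability results on balanced rainbow-colorable hypergraphs. *Combinatorica*, 2018; ECCC TR14-043.

[21] A. Gabizon, R. Raz. Deterministic extractors for affine sources over large fields. *Combinatorica*, 2008.

[22] S. Goreinov, E. Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. *Contemp. Math.*, 2001.

[23] P. Cremonesi, Y. Koren, R. Turrin. Performance of recommender algorithms on top-N recommendation tasks. *RecSys*, 2010.

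[24] A. Lewis. Convex analysis on the Hermitian matrices. *SIAM J. Optim.*, 1996.

## A ANALYSIS OF THE ALGORITHMS

### A.1 Preliminaries

We use three standard facts.

**(F1)** By Ky Fan's principle, $\operatorname{tail}_q(X)=\min_{B\in\mathcal B_q}\operatorname{tr}(X^\top BX)$.

**(F2)** We have $\operatorname{tail}_q(AXB)\le\|A\|^2\|B\|^2\operatorname{tail}_q(X)$ and $\|X\|_F^2\le q\|X\|^2+\operatorname{tail}_q(X)$.

**(F3)** If $f$ is concave and $C^1$ on $(0,\infty)$, then $A\mapsto\operatorname{tr}f(A)$ is concave and differentiable on positive definite matrices, with gradient $f'(A)$ [24].

Our function has $f'(x)=\min\{1,\theta/x\}$, so (F3) applies. It also satisfies $f(x)\ge\log x$ for $x\ge1$.

### A.2 Assumptions

We analyze the learner on an arbitrary, possibly adaptive, sequence of requests. The following conditions are verified in each application.

**Assumption 1.** (*Comparator*) One subspace $T=\bigoplus_bT_b$, with $T_b\subseteq\mathcal H_b$ and $\dim T_b\le k_b$, satisfies every request.

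**Assumption 2.** (*Bounded requests*) Every request has $\|X\|^2\le\kappa\varepsilon$ and $\lceil\theta\rho\rceil\le\bar q$, where $\kappa\ge2$.

Let $J=\bigoplus_bJ_b$, where the columns of $J_b$ form an orthonormal basis of the orthogonal complement of $T_b$ in $\mathcal H_b$. Our potential is

$$\Psi(\Sigma)=\operatorname{tr}f(J^\top\Sigma J)-\log\det\Sigma . \tag{4}$$

It is a sum over blocks, and $\Psi(I)=0$.

### A.3 Technical Lemmas

**LEMMA 1.** *Under Assumption 1, consider a mistake and put $u=\operatorname{tail}_q(\Sigma^{-1/2}X)/\tau\ge1$. The growing step decreases $\Psi$ by at least $\delta\eta u/4$.*

**LEMMA 2.** *Under Assumption 1, the shrinking step does not increase $\Psi$.*

**LEMMA 3.** *Let $k=\max\{1,\sum_bk_b\}$. Under Assumptions 1 and 2, the number of mistakes is at most $16k(\bar q+1)\delta^{-2}\log(8k\kappa/\delta)$.*

For $0\preceq A\preceq I$ with eigenvalues $a_j$, define $\operatorname{size}_\omega(A)=\sum_j\min\{1,\omega(1-a_j)\}$. Initially and after every shrinking step,

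$$\operatorname{tr}(I-\Sigma_b^{-1})\le\operatorname{size}_{\theta^*}(\Sigma_b^{-1})=\theta^*s(\Sigma_b)\le\theta^*k_b. \tag{5}$$

**LEMMA 4.** *Let $S=\operatorname{Round}(A,\omega)$.*

*(a) The deterministic version gives $\dim S\le\operatorname{size}_\omega(A)$ and $P_S^\perp\preceq\omega^*A$.*

*(b) The randomized version gives $\dim S\le\operatorname{size}_\omega(A)+(2\nu+1)\ell$ and, for every fixed matrix $X$,*

$$\big(\mathbb E\|P_S^\perp X\|_F^{2\nu}\big)^{1/\nu}\le(1+\delta)\operatorname{tr}(X^\top AX).$$

### A.4 Proof of Theorem 1

In this proof, $\delta$ denotes the accuracy used by the algorithm. We prove (ii) with the factor $(1+\delta)^5$. This suffices because $(1+x/10)^5\le1+x$ for $x\in[0,1]$. The term $(2\nu+1)\ell$ has the order claimed for $\Delta$. The hypothesis on $\alpha$ and $\beta$ says that $\beta^*<\alpha$.

**Domain budgets.** Take a model (1) that meets the budgets, and let $T$ be the column space of $W$. Then

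$$P_T^\perp R_d-P_T^\perp L_d=P_T^\perp(R_d-Z_d),$$

so $T$ satisfies every request. Assumption 2 holds by the definition of $\kappa$. By Lemma 3, the loop ends after polynomially many updates. At that point, the matrices $X_d=R_d(I-Q_d)$ obey

$$\operatorname{tr}(X_d^\top\Sigma^{-1}X_d)\le(1+\delta)\varepsilon_d\qquad\text{for all }d.$$

The output has shared rank at most $\dim S$ and adapter ranks at most $\lceil\beta r_d\rceil$. Its residual in domain $d$ is $P_S^\perp X_d$. By (5), $\operatorname{size}_{\beta^*}(\Sigma^{-1})\le\beta^*m\le\alpha m$.

Lemma 4(a) gives (i) with the factor $\beta(1+\delta)\le2\beta$. By Lemma 4(b) and Markov's inequality,

$$\Pr\big[\|P_S^\perp X_d\|_F^2>(1+\delta)^3\varepsilon_d\big]\le(1+\delta)^{-\nu}\le\frac1{2G}.$$

A union bound gives (ii).

**User budgets.** Take a model (1) that meets the budgets, with rows $\bar z_i$, and let $T_d$ be the row space of $L_d$. The projector $P_T^\perp$ removes the adapter part of each $\bar z_i$. The vectors $P_T^\perp\bar z_i$ therefore span at most $m$ dimensions. Hence, for every $p$,

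$$\operatorname{tail}_m(P_T^\perp X_p)\le\sum_i\frac{p_i}{\varepsilon_i}\|x_i-\bar z_i\|^2\le1 .$$

Also $\|X_p\|^2\le\|X_p\|_F^2\le\kappa$, so Lemma 3 bounds the number of iterations.

The game (3) is bilinear on compact convex sets, with payoffs in $[0,\kappa]$. By the minimax theorem and the ellipsoid method, Step 2 takes time polynomial in $n$, $N$ and $\log(\kappa/\delta)$. By (F1), the inner minimum in (3) equals $\operatorname{tail}_q(\Sigma^{-1/2}X_p)$. At termination this is at most $1+\delta$, so the bound on the duality gap gives

$$x_i^\top\Sigma^{-1/2}B\,\Sigma^{-1/2}x_i\le(1+2\delta)\varepsilon_i\qquad\text{for all }i. \tag{6}$$

We next bound the ranks. The output is $z_i=(x_i-g_i)+P_{S'}g_i$. The first terms lie in $\Sigma^{1/2}S$, so they form a matrix of rank at most $\dim S$, which is the shared part. Block $d$ of the second term lies in $S_d$, so adapter $d$ has rank at most $\dim S_d$.

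By (5), $\operatorname{size}_\beta(\Sigma_d^{-1})\le\beta r_d$. For $m\ge1$,

$$\operatorname{size}_\omega(B)\le\omega q<\omega(\theta m+1)\le\theta m+1+(\omega-1)(\theta+1)m=\alpha m+1 .$$

For $m=0$, this size is zero. An integer below $\alpha m+1$ is at most $\lceil\alpha m\rceil$, so Lemma 4 gives all the rank bounds.

It remains to bound the error $\|P_{S'}^\perp g_i\|^2$ of user $i$. By definition,

$$g_i^\top\Sigma^{-1}g_i=\|P_S^\perp\Sigma^{-1/2}x_i\|^2 .$$

Applying Lemma 4(a) to the $S_d$ and to $S$, and then (6), bounds the error by $\beta^*\omega^*(1+2\delta)\varepsilon_i\le3\beta^*\omega^*\varepsilon_i$. This proves (i).

For (ii), condition on $S$, apply Lemma 4(b) in each block, and sum over blocks by Minkowski's inequality. Then apply Lemma 4(b) to $S$ and use (6). We obtain

$$\big(\mathbb E\|P_{S'}^\perp g_i\|^{2\nu}\big)^{1/\nu}\le(1+\delta)^2(1+2\delta)\varepsilon_i\le(1+\delta)^4\varepsilon_i .$$

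By Markov's inequality, the error exceeds $(1+\delta)^5\varepsilon_i$ with probability at most $1/(2G)$. A union bound finishes the proof. ∎

### A.5 Proof of Theorem 3

Use blocks $\mathbb R^{N_d}$ with capacities $r_d$. Set $\theta=\alpha$, $q=\lceil\alpha m\rceil$ and $\delta=1/(2N)$.

For each $\varepsilon=\varepsilon_0(1+\delta)^j$, from $j=0$ up to the first value that is at least $\|R\|_F^2$, start a new run. Repeat the request $(R^\top,m,\varepsilon)$ until it is no longer a mistake. Abort the run if it exceeds the bound of Lemma 3 with $\kappa=2+\|R\|_F^2/\varepsilon_0$.

After a completed run, let $Q$ project onto the top $q+1$ right singular vectors of $\Sigma^{-1/2}R^\top$. Let $Z_d$ be $QR_d$ plus the best approximation of $(I-Q)R_d$ of rank at most $\lceil\beta r_d\rceil$. Return the best of these models.

Put $v=\max\{\mathrm{OPT},\varepsilon_0\}$. One run has $v\le\varepsilon\le(1+\delta)v$. As in Section A.4, the row spaces of the optimal adapters verify Assumption 1, so this run completes.

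Since $\alpha^*\le\beta$, (5) shows that $\Sigma_d^{-1}\in\mathcal B_{\lceil\beta r_d\rceil}$. By (F1),

$$\|R-Z\|_F^2\le\sum_d\|\Sigma_d^{-1/2}R_d^\top(I-Q)\|_F^2=\operatorname{tail}_{q+1}(\Sigma^{-1/2}R^\top).$$

There are at most $N$ nonzero singular values, so $\operatorname{tail}_{q+1}\le(1-1/N)\operatorname{tail}_q$. The error is therefore at most $(1-1/N)(1+\delta)^2v\le v$. ∎

### A.6 Proof of Technical Lemmas

**Proof of Lemma 1.** Put $\Gamma=XYX^\top$ and $H=\Sigma^{-1/2}\Gamma\Sigma^{-1/2}$. The nonzero eigenvalues of $H$ are $\min\{1,\lambda/\tau\}$, where $\lambda$ ranges over the nonzero eigenvalues of $X^\top\Sigma^{-1}X$. Thus $0\preceq H\preceq I$ and $\operatorname{tr}H=q+u$. The same two statements hold for $\operatorname{bd}(H)$.

For $x\in[0,1]$, we have $\log(1+\eta x)\ge(\eta-\eta^2/2)x$. Since $\Sigma$ is block diagonal, the step (2) increases $\log\det\Sigma$ by

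$$\log\det(I+\eta\operatorname{bd}(H))\ge(\eta-\eta^2/2)(q+u). \tag{7}$$

Let $M=J^\top\Sigma J$ and $F=Jf'(M)J^\top$. The matrix $F$ is block diagonal. By (F3), the first term of (4) increases by at most $\eta\operatorname{tr}(F\operatorname{bd}(\Gamma))=\eta\operatorname{tr}(F\Gamma)$.

The two bounds $f'(x)\le1$ and $f'(x)\le\theta/x$ give

$$0\preceq F\preceq P_T^\perp,\qquad F\preceq\theta JM^{-1}J^\top\preceq\theta\Sigma^{-1}. \tag{8}$$

The last inequality holds because $\Sigma^{1/2}JM^{-1}J^\top\Sigma^{1/2}$ is an orthogonal projector.

Consider $\Xi=F^{1/2}XY^{1/2}$. The second part of (8) gives

$$\Xi^\top\Xi\preceq\theta Y^{1/2}X^\top\Sigma^{-1}XY^{1/2}\preceq\theta I .$$

The first part gives $\Xi=F^{1/2}(P_T^\perp X)Y^{1/2}$ and $\|F\|\le1$. Since $\|Y\|\le1/\tau$, Assumption 1 and (F2) imply $\operatorname{tail}_\rho(\Xi)\le\varepsilon/\tau$. Using (F2) again and the definition of a mistake,

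$$\operatorname{tr}(F\Gamma)=\|\Xi\|_F^2\le\theta\rho+\frac\varepsilon\tau\le q+\frac u{1+\delta}. \tag{9}$$

Combine (7) and (9), and note that $q+u\le(q+1)u$. The change in $\Psi$ is at most

$$-\frac{\delta\eta u}{1+\delta}+\frac{\eta^2(q+1)u}{2}\le-\frac{\delta\eta u}2+\frac{\delta\eta u}4=-\frac{\delta\eta u}{4}.\qquad∎$$

**Proof of Lemma 2.** Fix a block and drop its index. Let $w$ be its dimension and $k$ its capacity. We follow $\Sigma(t)$ as the shrinking parameter increases from zero. The path is continuous and piecewise $C^1$. Except at finitely many times,

$$\dot\Sigma=-\varphi(\Sigma)+\Pi,$$

where $\Pi$ projects onto the eigenspace of $\Sigma$ with eigenvalue $1$. With $M=J^\top\Sigma J$, (F3) and $\Pi\Sigma^{-1}=\Pi$ give

$$\dot\Psi=-\operatorname{tr}\big(\varphi(M)^{-1}J^\top\varphi(\Sigma)J\big)+\operatorname{tr}\big(\varphi(M)^{-1}J^\top\Pi J\big)+\operatorname{tr}\big(\varphi(\Sigma)\Sigma^{-1}\big)-\operatorname{tr}\Pi .$$

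Let $v$ be a unit eigenvector of $M$ with eigenvalue $\mu$. The function $\varphi$ is convex, so the scalar Jensen inequality gives

$$(Jv)^\top\varphi(\Sigma)(Jv)\ge\varphi\big((Jv)^\top\Sigma(Jv)\big)=\varphi(\mu).$$

Summing over an eigenbasis of $M$ shows that the first trace is at least $w-\dim T\ge w-k$. The second trace is at most $\operatorname{tr}\Pi$, because $\varphi\ge1$. The third equals $w-s(\Sigma)$. Therefore $\dot\Psi\le k-s(\Sigma)$, which is negative until the step stops. ∎

**Proof of Lemma 3.** Let $U$ be the sum of $\eta u$ over the mistakes made so far. Lemmas 1 and 2 give $\Psi\le-\delta U/4$.

At a mistake, $u\tau>\varepsilon$. A growing step therefore increases $\|\Sigma\|$ by at most $\eta\|X\|^2/\tau\le\eta u\kappa$. Shrinking does not increase $\|\Sigma\|$, so $\|\Sigma\|\le1+\kappa U$. Using $f(x)\ge\log x$ and Cauchy interlacing,

$$\Psi\ge\log\det(J^\top\Sigma J)-\log\det\Sigma\ge-k\log\|\Sigma\| .$$

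With $a=4k/\delta$, these bounds give

$$U\le a\log(1+\kappa U)\le a\log(2a\kappa)+U/2 .$$

The last step uses $\log y\le\log c+y/c-1$ with $c=2a\kappa$. Hence $U\le2a\log(2a\kappa)$. Each mistake contributes at least $\delta/(2(\bar q+1))$ to $U$, which gives the claim. ∎

**Proof of Lemma 4.** In (a), each selected eigenvector contributes $1$ to $\operatorname{size}_\omega(A)$. Every other eigenvalue is at least $1-1/\omega=1/\omega^*$.

In (b), an eigenvector in $E_h$ contributes at least $\omega^{-h}$ to the size, and $n_h-c_h\le\omega^{-h}n_h+2\nu+1$. Summing over $h$ bounds $\dim S$.

Let $v\in E_h$ be a fixed unit vector. If $c_h>0$, then $\|P_{O_h}v\|^2$ has the $\mathrm{Beta}(c_h/2,(n_h-c_h)/2)$ distribution. Thus

$$\mathbb E\|P_{O_h}v\|^{2\nu}=\prod_{i=0}^{\nu-1}\frac{c_h+2i}{n_h+2i}\le\Big(\frac{c_h+2\nu}{n_h}\Big)^\nu\le(1-\omega^{-h})^\nu\le(v^\top Av)^\nu .$$

The final bound is trivial if $c_h=0$. On $E_\infty$, the eigenvalues of $A$ are at least $1-\delta/2\ge1/(1+\delta)$. Both $A$ and $P_S^\perp$ preserve each of the spaces $E_h$ and $E_\infty$. Decompose the columns of $X$ along these spaces and apply Minkowski's inequality. ∎

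## B PROOF OF THEOREM 2

We reduce from the following problem.

**LEMMA 5.** *(Guruswami and Lee [20]) Fix integers $Q,c\ge2$ and $\xi>0$. Given a $Qc$-uniform hypergraph, it is NP-hard to distinguish the following cases.*

- *Yes: the vertices can be colored with $c$ colors so that every edge contains at least $Q-1$ vertices of each color.*
- *No: every set containing at least a $\xi$ fraction of the vertices contains an edge.*

### B.1 Construction

Choose integers $1\le b<c$ with $1-1/\beta<b/c<1/\alpha$. Put $K=Qc$ and $r_0=K-b(Q-1)$, with $Q$ large enough that $\beta r_0<K$. Choose $\xi>0$ so that $1/\xi$ is an integer and $\alpha b/c\le1-3\xi$.

Let the hypergraph have $g$ vertices. Give each vertex $h=g/\xi$ users, and number all users $1,\dots,n$, where $n=gh$. Set $m=\lfloor bn/c\rfloor$ and $r=r_0g$.

Let $V$ be the $h\times g$ Vandermonde matrix with entries $V_{ij}=i^{j-1}$. Then $\|V\|\le h^g$. Any $g$ of its rows form a nonsingular integer matrix, whose smallest singular value is therefore at least $\mu=h^{-g^2}$.

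For an edge $e$, define $U_e\in\mathbb R^{n\times Kg}$ as follows. Each vertex of $e$ has its own $g$ columns, which equal $V$ on the users of that vertex and vanish elsewhere. Thus $\|U_e\|\le h^g$. Put

$$\Lambda=2nh^g/\mu,\qquad \Omega_a=\operatorname{diag}(\Lambda^{a},\Lambda^{2a},\dots,\Lambda^{na}).$$

For each edge $e$ and each $a\in\{1,3,\dots,2n^2+1\}$, create a domain with matrix

$$R_{e,a}=\Omega_a^{-1}U_e .$$

Finally, let $\zeta=\frac\mu4\Lambda^{-n(2n^2+1)}$. The instance has bit length polynomial in $g$.

### B.2 Completeness

In the Yes case, let $S$ be the coordinate subspace of the users that belong to the $b$ smallest color classes. Then $\dim S\le m$. Every edge has at most $r_0$ vertices outside these classes. Since $\Omega_a$ is diagonal, $P_S^\perp R_{e,a}$ has at most $r_0g=r$ nonzero columns. Hence $R_{e,a}=P_SR_{e,a}+P_S^\perp R_{e,a}$ is an exact model with the required ranks.

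### B.3 Soundness

We first show that, at one of our scales, any subspace is close to a coordinate subspace.

**LEMMA 6.** *For every subspace $S\subseteq\mathbb R^n$, there are $a\in\{1,3,\dots,2n^2+1\}$ and a set $\mathcal I$ of $\dim S$ coordinates such that*

$$\|y_{\mathcal I^c}\|\le(n/\Lambda)\|y\|\qquad\text{for all }y\in\Omega_aS .$$

*Proof.* The claim is trivial for $S=\{0\}$. Otherwise, let $W$ be a basis matrix of $S$. For a set $\mathcal I$ of $\dim S$ rows and real $a$, put

$$\operatorname{vol}_{\mathcal I}(a)=|\det(\Omega_aW)_{\mathcal I}|=|\det W_{\mathcal I}|\,\Lambda^{a\sum_{i\in\mathcal I}i}.$$

The function $a\mapsto\max_{\mathcal I}\log_\Lambda\operatorname{vol}_{\mathcal I}(a)$ is convex and piecewise linear, with integer slopes in $[0,n^2]$. It has at most $n^2$ breakpoints. It is therefore linear on $[a-1,a+1]$ for one of our $n^2+1$ values of $a$. A set $\mathcal I$ that attains the maximum at this $a$ also attains it at $a\pm1$.

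Let $M=\Omega_aW\big((\Omega_aW)_{\mathcal I}\big)^{-1}$, with columns indexed by $\mathcal I$. For $i\in\mathcal I$ and $j\notin\mathcal I$, Cramer's rule gives

$$|M_{ji}|=\operatorname{vol}_{(\mathcal I\setminus\{i\})\cup\{j\}}(a)\big/\operatorname{vol}_{\mathcal I}(a).$$

Replacing $a$ by $a\pm1$ multiplies this ratio by $\Lambda^{\pm(j-i)}$, and both results are at most $1$. Since $j\ne i$, we get $|M_{ji}|\le1/\Lambda$. Every $y\in\Omega_aS$ equals $My_{\mathcal I}$, and the claim follows. ∎

Now consider a No instance and a model $Z$ with the ranks allowed in Theorem 2. We may assume that $g$ exceeds any fixed constant. Since $nD$ is polynomial in $g$,

$$C\log(2nD)<\min\{\xi n,\ (K-\beta r_0)g\}.$$

The shared column space $S$ of $Z$ then has dimension at most $(1-2\xi)n$, and every adapter has rank less than $Kg$.

Take $a$ and $\mathcal I$ from Lemma 6. At least $2\xi n$ users lie outside $\mathcal I$. Call a vertex *free* if at least $g=\xi h$ of its users lie outside $\mathcal I$. The other vertices account for at most $\xi n$ such users, so at least a $\xi$ fraction of the vertices are free. By the No condition, some edge $e$ consists of free vertices.

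The adapter of domain $(e,a)$ has $Kg$ columns and smaller rank, so it annihilates a unit vector $w$. Put

$$x=U_ew,\qquad y=\Omega_aZ_{e,a}w\in\Omega_aS .$$

Each vertex of $e$ has at least $g$ rows of its copy of $V$ outside $\mathcal I$. Hence $\|x_{\mathcal I^c}\|\ge\mu$. Using Lemma 6 and $\|x\|\le h^g$,

$$\mu\le\|y_{\mathcal I^c}\|+\|x-y\|\le\frac n\Lambda\big(h^g+\|x-y\|\big)+\|x-y\|\le\frac\mu2+2\|x-y\| .$$

Thus $\|x-y\|\ge\mu/4$. Finally, $x-y=\Omega_a(R_{e,a}-Z_{e,a})w$, so

$$\|R-Z\|_F\ge\frac{\mu}{4\|\Omega_a\|}\ge\zeta .\qquad∎$$
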